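\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Tr}{Tr}

\title{Tensorization and Gaussian Optimizers of Maximally Correlated PCA:\\ A Sharp Factor of Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximal correlation owes much of its usefulness to two facts: it does not increase when one observes many independent copies of the variables, and for jointly Gaussian vectors it is attained by linear functions. Maximally Correlated Principal Component Analysis (MCPCA) extends maximal correlation to many variables, by transforming each of them so that $q$ principal components explain as much variance as possible. We show that both facts fail for MCPCA for every $q\geq2$, and that both are restored by tripling the number of components. For every distribution, one copy with $3q$ components explains at least as much variance as any number of copies with $q$ components. For jointly Gaussian vectors, linear functions with $3q$ components explain at least as much as arbitrary functions with $q$ components. Both statements are false with $3q-4$ in place of $3q$, and in the Gaussian case the linear reconstruction error can then be larger by an arbitrary factor. We also show that the MCPCA value stops increasing after $q$ copies, that $q-1$ copies need not suffice, and that Gaussian MCPCA always has polynomial optimizers of degree at most $q(q+1)/2$. No bound depends on the number of variables, their alphabets or their dimensions.
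\end{abstract}

\section{Introduction}\label{sec:intro}
The maximal correlation of $X_1$ and $X_2$ is the supremum of $\EE[\phi_1(X_1)\phi_2(X_2)]$ over real functions with mean zero and variance one \cite{gebelein,renyi}. Two classical theorems make this quantity computable. The first is {\it tensorization}: functions of $n$ independent copies of the pair achieve no more than functions of one copy \cite{witsenhausen}. The second is {\it Gaussian linearity}: for jointly Gaussian vectors, linear functions are optimal (see \cite{lancaster} and \cite[Theorem 1.2.6]{peyre}).

Now let $X=(X_1,\dots,X_p)$, where each $X_i$ is a nonconstant categorical variable or random vector. For real transformations $\phi_i(X_i)$, let $\bK_\phi(i,i')=\EE[\phi_i(X_i)\phi_{i'}(X_{i'})]$. Feizi and Tse \cite{feizitse} study the following multivariate extension of maximal correlation, which they call MCPCA:
\begin{align}\label{opt:main}
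\rho_q(X)=\sup_{\phi_1,\dots,\phi_p}\quad&\sum_{r=1}^q\lambda_r(\bK_\phi)\\
&\EE[\phi_i(X_i)]=0,\quad \EE[\phi_i(X_i)^2]=1,\quad 1\leq i\leq p.\nonumber
\end{align}
Thus $\rho_q(X)$ is the variance that $q$ principal components can explain, and $\delta_q(X)=p-\rho_q(X)$ is the mean squared reconstruction error. We write $\rho_q^{\lin}$ and $\delta_q^{\lin}$ when the $\phi_i$ are required to be affine.

For scalar Gaussian variables, $\rho_q=\rho_q^{\lin}$ for every $q$ \cite{koyak,feizitse}. Transforming scalars one at a time is, however, a real restriction: as \cite{feizitse} points out, it misses structure that depends on pairs of features. When each $X_i$ is a group of features, the two classical questions return. Can nonlinear functions of Gaussian groups reveal low rank structure that linear functions cannot? And can one gain by grouping independent observations, that is, by replacing $X$ with $X^n=(X_1^n,\dots,X_p^n)$, where $X_i^n$ collects the $i$-th entries of $n$ independent copies of $X$?

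The answer to both questions is yes. We determine the largest possible gain, measured in components, up to an additive three. The paper contains the following results.
\begin{itemize}
\item For every distribution and all $n$ and $q$,
\begin{align}\label{eq:intro1}
\rho_q(X^n)\leq\rho_{3q}(X).
\end{align}
Moreover $\rho_q(X^n)=\rho_q(X^q)$ for all $n\geq q$ (Theorem \ref{thm:iid}).
\item For jointly Gaussian vectors of any dimensions,
\begin{align}\label{eq:intro2}
\rho_q(X)\leq\rho^{\lin}_{3q}(X).
\end{align}
Moreover $\rho_q(X)$ is attained by polynomials of degree at most $q(q+1)/2$ (Theorem \ref{thm:gauss}).
\item For every $q\geq2$ we construct examples (Theorem \ref{thm:tight}) showing that
\begin{itemize}
\item[-] \eqref{eq:intro1} fails with $3q-4$ components, already for three copies and four letters;
\item[-] \eqref{eq:intro2} fails with $3q-4$ components, and $\delta^{\lin}_{3q-4}(X)/\delta_q(X)$ is unbounded, already for groups of three features;
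\item[-] $\rho_q(X^{q-1})$ can be strictly smaller than $\rho_q(X^q)$.
\end{itemize}
\end{itemize}
For $q=1$, the statements about $q$ copies and about degree $q(q+1)/2$ are the two classical theorems.

Inequalities \eqref{eq:intro1} and \eqref{eq:intro2} come from one randomized rounding, which works for all $q$ simultaneously. It contracts a tensor against a Gaussian vector and normalizes the result. Normalizing is harmless if the Gaussian vector is sampled with a suitable size bias, but each variable needs its own bias. We show that all of these biased vectors can be found inside one random three dimensional space.

\subsection{Prior Work}
Optimizing transformations for PCA has a long history under the name of optimal scaling \cite{gifi}. Koyak \cite{koyak} studied \eqref{opt:main} as a measure of dependence and proved that the identity is optimal for scalar Gaussian variables. Feizi and Tse \cite{feizitse} derive this in majorization form from a theorem of Bapat and Sunder \cite{bapat}, and solve the categorical problem for $q=1$. These are the closest results to ours. The proof in \cite{feizitse} uses the fact that a scalar Gaussian variable has only one Hermite polynomial of each degree. Theorem \ref{thm:tight} shows that the conclusion itself fails for pairs of features.

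Extreme eigenvalues are better understood. Beigi and Gohari \cite{beigi} prove that the multivariate maximal correlation ribbon tensorizes, which implies $\rho_1(X^n)=\rho_1(X)$. Guo and Zhang \cite{guo} identify the extreme eigenvalues of nonlinear correlation matrices for pairwise Gaussian variables and for nested sums. For the different objective of multi-view canonical correlation analysis, Han, Matthes and Shen \cite{han} use Hermite expansions to give conditions under which the optimal features are linear. We are not aware of an earlier tensorization theorem, or an earlier theorem for Gaussian groups, for \eqref{opt:main} with general $q$.

Several of our tools are borrowed. The law of a single rounded vector in Theorem \ref{thm:round} is the real version of the Scrooge, or Gaussian adjusted projected, ensemble \cite{jozsa,goldstein}. What we add is a low dimensional coupling of these ensembles. Proposition \ref{prop:rank} uses the rank reduction of Barvinok \cite{barvinok} and Pataki \cite{pataki}. Proposition \ref{prop:pi} uses a Gaussian sign computation familiar from Grothendieck's inequality \cite{rietz}. The proof of the degree bound combines a dimension count with second order optimality, in the spirit of \cite{boumal}.

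\subsection{Notation}
Hilbert spaces are real and separable. We write $P_S$ for the orthogonal projection onto $S$. The tensor product $H\otimes F$ is identified with the Hilbert--Schmidt operators from $F$ to $H$. The symbol $\|\cdot\|$ denotes the Hilbert or Hilbert--Schmidt norm, and $\|\cdot\|_{\op}$ denotes the operator norm. The Gram matrix of vectors $x_1,\dots,x_p$ is $\bK_x$.

The eigenvalues of a positive semidefinite $p\times p$ matrix are $\lambda_1\geq\dots\geq\lambda_p$, with $\lambda_r=0$ for $r>p$. Its Ky Fan norm is $\|\bK\|_{(q)}=\sum_{r\leq q}\lambda_r(\bK)$. For nonincreasing vectors with equal sums, $x\prec y$ means that each partial sum of $x$ is at most the corresponding partial sum of $y$. Finally, $\mu(\bK)\in\RR^p$ is the spectrum merged in groups of three:
\begin{align*}
\mu_r(\bK)=\lambda_{3r-2}(\bK)+\lambda_{3r-1}(\bK)+\lambda_{3r}(\bK).
\end{align*}

\section{MCPCA over Subspaces: Basic Properties and Majorization}\label{sec:subspaces}
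\subsection{Basic Properties}
Let $\cH=(H_1,\dots,H_p)$ be a family of nonzero closed subspaces of a Hilbert space $H$. Define $\rho_q(\cH)$ as the supremum of $\|\bK_x\|_{(q)}$ over unit vectors $x_i\in H_i$, and put $\delta_q(\cH)=p-\rho_q(\cH)$. Optimization \eqref{opt:main} is the case in which $H_i$ is $L^2_0(X_i)$, the space of square integrable mean zero functions of $X_i$.

\begin{lemma}\label{lem:geom}
Any vectors $x_1,\dots,x_p\in H$ satisfy $\|\bK_x\|_{(q)}=\max_{\dim S\leq q}\sum_i\|P_Sx_i\|^2$. Consequently
\begin{align}\label{eq:geom}
\rho_q(\cH)=\sup_{\dim S\leq q}\sum_{i=1}^p\|P_{H_i}P_S\|_{\op}^2,\qquad
\delta_q(\cH)=\inf_{\substack{\dim S\leq q\\ x_i\in H_i,\ \|x_i\|=1}}\sum_{i=1}^p\dist(x_i,S)^2.
\end{align}
\end{lemma}
\begin{proof}
The matrix $\bK_x$ and the operator $\sum_ix_i\otimes x_i$ have the same nonzero eigenvalues. Apply Ky Fan's maximum principle to the operator, and then optimize over the $x_i$.
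\end{proof}

For a nonzero Hilbert space $F$, let $\cH\otimes F=(H_1\otimes F,\dots,H_p\otimes F)$. Clearly $\rho_q(\cH)\leq\rho_q(\cH\otimes F)$. Both questions of the introduction will reduce to inequalities in the opposite direction.

\subsection{A Majorization Theorem for Tensor Products}
By a standard Gaussian vector $g$ over $F$ we mean a sequence of independent $N(0,1)$ coordinates in an orthonormal basis of $F$. Even if $F$ is infinite dimensional, $\ip{f}{g}$ and $Tg$ are well defined Gaussian random elements for $f\in F$ and $T\in H\otimes F$. They depend linearly on $f$ and $T$, and $\EE\|Tg\|^2=\|T\|^2$.

\begin{theorem}\label{thm:round}
Let $T_i\in H_i\otimes F$ be unit vectors. There are random unit vectors $\psi_i\in H_i$ such that
\begin{align}\label{eq:major}
\lambda(\bK_T)\prec\EE[\mu(\bK_\psi)].
\end{align}
In particular, $\rho_q(\cH\otimes F)\leq\rho_{3q}(\cH)$ for every $q$.
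\end{theorem}
\begin{proof}
Let $g_1,g_2,g_3$ be independent standard Gaussian vectors over $F$. Consider a unit vector $T\in H\otimes F$ with nonzero singular values $\sigma_j$ and right singular vectors $f_j$. Independently of the $g_a$, draw an index $J$ with $\Pr(J=j)=\sigma_j^2$, and put
\begin{align}\label{eq:u}
y=\big(\ip{f_J}{g_a}\big)_{a=1}^3,\qquad u=\sum_{a=1}^3\frac{y_a}{\|y\|}\,g_a.
\end{align}
For $R\in H\otimes F$, the expression $Ru$ means the corresponding combination of the $Rg_a$. The following lemma is the reason for using three vectors.

\begin{lemma}\label{lem:bias}
Almost surely $Tu\neq0$, and for every $R\in H\otimes F$,
\begin{align}\label{eq:bias}
\EE\left[\frac{\|Ru\|^2}{\|Tu\|^2}\right]=\|R\|^2.
\end{align}
\end{lemma}
\begin{proof}
The component of $Tu$ along the $J$-th left singular vector is $\sigma_J\|y\|$, which is positive almost surely.

Condition on $J=j$. Let $W=(T,R)$, an operator from $F$ to $H\oplus H$, and let $W^\perp$ be its composition with the projection onto $f_j^\perp$. The vectors $W^\perp g_a$ are independent, identically distributed, centered Gaussian, and independent of $y$. Since $y/\|y\|$ is a unit vector, $Wu$ has the law of
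\begin{align*}
\|y\|\,Wf_j+W^\perp g,
\end{align*}
where $g$ is a standard Gaussian vector independent of $y$.

The ratio in \eqref{eq:bias} is an even function of $Wu$, and $W^\perp g$ is symmetric. We may therefore multiply $\|y\|$ by an independent random sign. Because $y$ is standard Gaussian in $\RR^3$, the signed length has density $s^2e^{-s^2/2}/\sqrt{2\pi}$ on $\RR$. This is $s^2$ times the density of $\ip{f_j}{g}$. Comparing with $Wg=\ip{f_j}{g}Wf_j+W^\perp g$ gives
\begin{align*}
\EE\left[\frac{\|Ru\|^2}{\|Tu\|^2}\,\middle|\,J=j\right]=\EE\left[\ip{f_j}{g}^2\frac{\|Rg\|^2}{\|Tg\|^2}\right].
\end{align*}
Multiply by $\sigma_j^2$ and sum over $j$. Since $\sum_j\sigma_j^2\ip{f_j}{g}^2=\|Tg\|^2$, the result is $\EE\|Rg\|^2=\|R\|^2$.
\end{proof}

Apply \eqref{eq:u} to each $T_i$, using the same $g_1,g_2,g_3$ for all $i$. Call the result $u_i$, and set
\begin{align*}
\psi_i=T_iu_i/\|T_iu_i\|\in H_i.
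\end{align*}
This choice does not involve $q$.

Now fix $q$. By Lemma \ref{lem:geom} there is a subspace $S=\spn\{Z_1,\dots,Z_q\}$ of $H\otimes F$ whose residuals $R_i=T_i-P_ST_i$ satisfy $\sum_i\|R_i\|^2=p-\|\bK_T\|_{(q)}$. The random subspace
\begin{align*}
S'=\spn\{Z_rg_a:\ 1\leq r\leq q,\ 1\leq a\leq3\}\subseteq H
\end{align*}
has dimension at most $3q$ and contains every $(P_ST_i)u_i$. Hence $\dist(\psi_i,S')\leq\|R_iu_i\|/\|T_iu_i\|$. Lemmas \ref{lem:geom} and \ref{lem:bias} give
\begin{align*}
p-\EE\|\bK_\psi\|_{(3q)}\leq\sum_i\EE\dist(\psi_i,S')^2\leq\sum_i\|R_i\|^2=p-\|\bK_T\|_{(q)}.
\end{align*}
These are the partial sum inequalities in \eqref{eq:major}, and both vectors there have sum $p$.
\end{proof}

\subsection{Bounds with an Unchanged Number of Components}
If we keep $q$ components, then $q$ dimensions of $F$ are all that can be used.

\begin{proposition}\label{prop:rank}
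For every $F$ we have $\rho_q(\cH\otimes F)\leq\rho_q(\cH\otimes\RR^q)$.
\end{proposition}
\begin{proof}
Unit vectors of $H_i\otimes F$ can be approximated by truncating them in a basis of $F$ and normalizing. So it suffices to show that $\rho_q(\cH\otimes\RR^n)\leq\rho_q(\cH\otimes\RR^{n-1})$ for $n>q$.

Let $S\subseteq H\otimes\RR^n$ have dimension $s$, with $1\leq s\leq q$. It is the range of an isometry $(Z_1,\dots,Z_n)$, where $Z_k:\RR^s\to H$ and $\sum_kZ_k^TZ_k=I$. For suitable unit vectors $v_i\in\RR^s$, its value in the first formula of \eqref{eq:geom} is $\sum_{i,k}\|P_{H_i}Z_kv_i\|^2$. If the $Z_k$ are linearly dependent, a rotation of $\RR^n$ makes $Z_n=0$ and we are done. Assume that they are independent.

On symmetric $n\times n$ matrices define the linear maps
\begin{align*}
\mathcal{A}(\Sigma)=\sum_{k,l}\Sigma_{kl}Z_k^TZ_l,\qquad
f(\Sigma)=\sum_i\sum_{k,l}\Sigma_{kl}\ip{P_{H_i}Z_kv_i}{P_{H_i}Z_lv_i}.
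\end{align*}
The values of $\mathcal{A}$ are symmetric $s\times s$ matrices and $n>s$, so $\mathcal{A}(\Delta)=0$ for some $\Delta\neq0$. Taking the trace shows that $\Delta$ is orthogonal to the positive definite Gram matrix of the $Z_k$. Thus $\Delta$ has eigenvalues of both signs. Choose its sign so that $f(\Delta)\geq0$, and choose $t>0$ so that $I+t\Delta$ is positive semidefinite and singular.

Write $I+t\Delta=CC^T$ with $C\in\RR^{n\times(n-1)}$, and let $Z'_l=\sum_kC_{kl}Z_k$. Then $\sum_lZ_l'^TZ'_l=\mathcal{A}(I+t\Delta)=I$. The range of this isometry has value at least $f(I+t\Delta)\geq f(I)$, and $f(I)$ is the value of $S$.
\end{proof}

\begin{proposition}\label{prop:pi}
For every $F$ we have $\rho_q(\cH\otimes F)\leq\frac{\pi}{2}\rho_q(\cH)$.
\end{proposition}
\begin{proof}
Let $S\subseteq H\otimes F$ have dimension between $1$ and $q$, and let $S'=\{Zg:Z\in S\}$ for a standard Gaussian vector $g$. Fix $i$, write $P=P_{H_i}$, and take a unit vector $Z\in S$ with $\|PZ\|=\|P_{H_i\otimes F}P_S\|_{\op}$. Let $f_j$ be the right singular vectors of $Z$, and put $x=\sum_j\operatorname{sign}(\ip{f_j}{g})PZf_j$. The norm $\|Zg\|$ is independent of these signs, so
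\begin{align*}
\EE\ip{PZg}{x}=\sqrt{2/\pi}\,\|PZ\|^2,\qquad \EE\big[\|Zg\|^2\|x\|^2\big]=\|PZ\|^2.
\end{align*}
The Cauchy--Schwarz inequality now gives
\begin{align*}
\EE\|PP_{S'}\|_{\op}^2\geq\EE\left[\frac{\|PZg\|^2}{\|Zg\|^2}\right]\geq\frac2\pi\|PZ\|^2.
\end{align*}
Sum over $i$ and use \eqref{eq:geom}.
\end{proof}

\section{MCPCA for Independent Copies of Random Variables}\label{sec:iid}
\subsection{Problem Formulation}
Let $X^{(1)},\dots,X^{(n)}$ be independent copies of $X$. Put $H=L^2_0(X)$ and $H_i=L^2_0(X_i)$, so that $\rho_q(X)=\rho_q(\cH)$. Call a transformation of $X_i^n$ {\it additive} if it has the form $\sum_k\phi_{i,k}(X_i^{(k)})$. The mean zero additive transformations form an isometric copy of the family $\cH\otimes\RR^n$.

A general $\phi\in L^2_0(X^n)$ is the orthogonal sum of its martingale differences
\begin{align*}
\EE[\phi\mid X^{(1)},\dots,X^{(k)}]-\EE[\phi\mid X^{(1)},\dots,X^{(k-1)}],\qquad1\leq k\leq n.
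\end{align*}
The $k$-th difference has mean zero in $X^{(k)}$, so it is an element of $H\otimes L^2(X^{k-1})$, where $L^2(X^0)=\RR$. This defines a linear isometry
\begin{align}\label{eq:embed-iid}
L^2_0(X^n)\to H\otimes F,\qquad F=\bigoplus_{k=1}^nL^2(X^{k-1}).
\end{align}
If $\phi$ depends only on $X_i^n$, then by independence of the copies its $k$-th difference depends only on $X_i^{(1)},\dots,X_i^{(k)}$. Hence the single isometry \eqref{eq:embed-iid} maps $L_0^2(X_i^n)$ into $H_i\otimes F$ for every $i$. It follows that
\begin{align}\label{eq:sandwich}
\rho_q(\cH\otimes\RR^n)\leq\rho_q(X^n)\leq\rho_q(\cH\otimes F).
\end{align}

\subsection{Tensorization of MCPCA}
\begin{theorem}\label{thm:iid}
Let $X$ have any distribution, and let $n,q\geq1$.
\begin{itemize}
\item[(i)] $\rho_q(X^n)\leq\rho_{3q}(X)$. More strongly, for all feasible transformations $\phi$ of $X^n$ there are random feasible transformations $\psi$ of $X$ with $\lambda(\bK_\phi)\prec\EE[\mu(\bK_\psi)]$.
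\item[(ii)] If $n\geq q$, then $\rho_q(X^n)=\rho_q(X^q)$, and the supremum may be restricted to additive transformations.
\item[(iii)] $\rho_q(X^n)\leq\frac\pi2\rho_q(X)$.
\end{itemize}
\end{theorem}
\begin{proof}
The isometry \eqref{eq:embed-iid} preserves Gram matrices. So part (i) follows from Theorem \ref{thm:round}, and part (iii) from Proposition \ref{prop:pi}. If $n\geq q$, then \eqref{eq:sandwich} and Proposition \ref{prop:rank} give
\begin{align*}
\rho_q(\cH\otimes\RR^q)\leq\rho_q(X^q)\leq\rho_q(X^n)\leq\rho_q(\cH\otimes F)\leq\rho_q(\cH\otimes\RR^q),
\end{align*}
which proves part (ii).
\end{proof}

\begin{remark}
Suppose that $p$ parties observe $X_1^n,\dots,X_p^n$ and, without communicating, output nonconstant variables $U_i=f_i(X_i^n)$. Then $\rho_q(U)\leq\rho_{3q}(X)$ for all $q$, however large $n$ is. This is a multivariate form of the constraint that maximal correlation places on non-interactive simulation \cite{witsenhausen,beigi}.
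\end{remark}

\section{MCPCA for Jointly Gaussian Random Vectors}\label{sec:gauss}
\subsection{Problem Formulation}
Let $X_1,\dots,X_p$ be jointly Gaussian vectors, which we may assume to be centered. They are linear functions of a standard Gaussian vector $\zeta$ in a finite dimensional Euclidean space $E$. The linear functions of $X_i$ are the variables $\ip{x}{\zeta}$ with $x$ in a subspace $L_i\subseteq E$. With $\cL=(L_1,\dots,L_p)$, we have $\rho_q^{\lin}(X)=\rho_q(\cL)$.

The Hermite expansion \cite[Chapters 2--4]{janson} gives an isometry
\begin{align}\label{eq:fock}
L^2_0(\zeta)\cong\bigoplus_{\ell\geq1}\Sym^\ell E,\qquad\text{under which}\qquad L_0^2(X_i)\cong\bigoplus_{\ell\geq1}\Sym^\ell L_i.
\end{align}
Here $\Sym^\ell$ denotes symmetric tensors of order $\ell$. The summands with $\ell\leq J$ correspond to mean zero polynomials of degree at most $J$. With $P_i=P_{L_i}$, the projection of $\Sym^\ell E$ onto $\Sym^\ell L_i$ is $P_i^{\otimes\ell}$.

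\subsection{Linear and Polynomial MCPCA Optimizers}
\begin{theorem}\label{thm:gauss}
Let $X_1,\dots,X_p$ be jointly Gaussian vectors, and let $q\geq1$.
\begin{itemize}
\item[(i)] $\rho_q(X)\leq\rho^{\lin}_{3q}(X)$. More strongly, for all feasible transformations $\phi$ there are random feasible linear transformations $\psi$ with $\lambda(\bK_\phi)\prec\EE[\mu(\bK_\psi)]$.
\item[(ii)] The supremum in \eqref{opt:main} is attained by polynomials of degree at most $q(q+1)/2$.
\item[(iii)] $\rho_q(X)\leq\frac\pi2\rho_q^{\lin}(X)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $F=\bigoplus_{\ell\geq1}E^{\otimes(\ell-1)}$. Since $\Sym^\ell L_i\subseteq L_i\otimes E^{\otimes(\ell-1)}$, the map \eqref{eq:fock} embeds $L_0^2(\zeta)$ isometrically in $E\otimes F$ and sends $L^2_0(X_i)$ into $L_i\otimes F$. Parts (i) and (iii) follow from Theorem \ref{thm:round} and Proposition \ref{prop:pi}.

For part (ii), put $m=q(q+1)/2$ and let $\rho^{(J)}$ be the optimal value over polynomials of degree at most $J$. It is attained by compactness, and $\rho^{(J)}\to\rho_q(X)$ by density. It therefore suffices to prove $\rho^{(J)}\leq\rho^{(m)}$ for $J>m$.

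Consider operators $Z=(Z_1,\dots,Z_J)$ with $Z_\ell:\RR^q\to\Sym^\ell E$. By Lemma \ref{lem:geom}, $\rho^{(J)}$ is the maximum of
\begin{align*}
\sum_{\ell=1}^JQ_\ell(Z_\ell),\qquad Q_\ell(Y)=\sum_{i=1}^p\|P_i^{\otimes\ell}Yv_i\|^2,
\end{align*}
over unit vectors $v_i\in\RR^q$ and over $Z$ with $Z^TZ=\sum_\ell Z_\ell^TZ_\ell=I_q$. Fix optimal vectors $v_i$. For $\tau>0$, let $Z$ solve the penalized problem
\begin{align}\label{opt:penalty}
\max_{Z^TZ=I_q}\quad\sum_{\ell=1}^J\big(Q_\ell(Z_\ell)-\tau\ell\|Z_\ell\|^2\big).
\end{align}
Let $j$ be the largest index with $Z_j\neq0$. We claim that $j\leq m$.

The constraint $Z^TZ=I_q$ is regular. Hence there is a symmetric multiplier $\Lambda$ for which the quadratic form
\begin{align*}
B(Y)=\sum_{\ell=1}^JB_\ell(Y_\ell),\qquad B_\ell(Y_\ell)=Q_\ell(Y_\ell)-\tau\ell\|Y_\ell\|^2-\Tr(\Lambda Y_\ell^TY_\ell),
\end{align*}
has zero gradient at $Z$ and satisfies
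\begin{align}\label{eq:second}
B(Y)\leq0\quad\text{whenever}\quad Z^TY+Y^TZ=0.
\end{align}
Differentiating along the $j$-th component of $Z$ gives $B_j(Z_j)=0$.

Fix $1\leq\ell<j$. Contract the last $j-\ell$ tensor factors of $Z_j$ against an orthonormal basis of $E^{\otimes(j-\ell)}$. This produces operators $Y^\alpha:\RR^q\to\Sym^\ell E$ with
\begin{align*}
\sum_\alpha(Y^\alpha)^TY^\alpha=Z_j^TZ_j,\qquad
\sum_\alpha Q_\ell(Y^\alpha)=\sum_i\|(P_i^{\otimes\ell}\otimes I)Z_jv_i\|^2\geq Q_j(Z_j).
\end{align*}
Thus $\sum_\alpha B_\ell(Y^\alpha)\geq B_j(Z_j)+\tau(j-\ell)\|Z_j\|^2>0$. Choose one of these operators, say $Y_\ell$, with $B_\ell(Y_\ell)>0$.

For $c\in\RR^j$ put $Y(c)=(c_1Y_1,\dots,c_{j-1}Y_{j-1},c_jZ_j,0,\dots,0)$. The condition $Z^TY(c)+Y(c)^TZ=0$ consists of $m$ homogeneous linear equations in $c$. If $j>m$, it has a nonzero solution. That solution has $c_\ell\neq0$ for some $\ell<j$, since otherwise the condition reads $2c_jZ_j^TZ_j=0$. But then
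\begin{align*}
B(Y(c))=\sum_{\ell<j}c_\ell^2B_\ell(Y_\ell)>0,
\end{align*}
contrary to \eqref{eq:second}. This proves the claim.

The optimizer of \eqref{opt:penalty} therefore has degree at most $m$. The penalty of any feasible point lies between $0$ and $\tau Jq$, so $\rho^{(m)}\geq\rho^{(J)}-\tau Jq$. Let $\tau\to0$.
\end{proof}

\section{Tightness of the Bounds}\label{sec:tight}
\begin{theorem}\label{thm:tight}
Let $q\geq2$. In parts (i) and (ii), let $(d,D)=(2,2q-2)$, or let $q\geq3$ and $(d,D)=(3,3q-4)$.
\begin{itemize}
\item[(i)] For every $C>0$ there are jointly Gaussian vectors $X_i\in\RR^d$, with nonsingular joint covariance, such that $\delta_D^{\lin}(X)>C\,\delta_q(X)$.
\item[(ii)] There are variables $X_i$, each uniform on $d+1$ letters, such that $\rho_q(X^d)>\rho_D(X)$.
\item[(iii)] There are variables $X_i$, each uniform on $q+1$ letters, such that $\rho_q(X^q)>\rho_q(X^{q-1})$.
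\end{itemize}
\end{theorem}

Note that $2q-2=3q-4$ when $q=2$. So for every $q\geq2$, the least number of components that makes \eqref{eq:intro1} universally valid lies between $3q-3$ and $3q$, and the same holds for \eqref{eq:intro2}. The theorem also shows exactly when the classical statements survive unchanged.

\begin{corollary}
For $k\geq2$, the identity $\rho_q(X^n)=\rho_q(X)$ holds for all $n$ and all $X$ with alphabets of size at most $k$ if and only if $q=1$ or $k=2$. The identity $\rho_q(X)=\rho^{\lin}_q(X)$ holds for all jointly Gaussian vectors of dimension at most $d$ if and only if $q=1$ or $d=1$.
\end{corollary}
\begin{proof}
Necessity follows from Theorem \ref{thm:tight} with $d=2$, since $2q-2\geq q$. The case $q=1$ is part (ii) of Theorems \ref{thm:iid} and \ref{thm:gauss}. In the remaining cases the subspaces $H_i$, respectively $L_i$, are lines spanned by unit vectors $x_i$. Unit vectors in their tensor products with $F$ have the form $x_i\otimes f_i$, and their Gram matrix is the entrywise product $\bK_x\odot\bK_f$. Bapat and Sunder \cite{bapat} proved that $\lambda(\mathbf{A}\odot\mathbf{C})\prec\lambda(\mathbf{A})$ whenever $\mathbf{A}$ is symmetric and $\mathbf{C}$ is positive semidefinite with unit diagonal. This gives both identities; for $d=1$ it is the argument of \cite{feizitse}.
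\end{proof}

All three parts of Theorem \ref{thm:tight} use one family of subspaces, which we now describe.

\subsection{The Construction}
Fix $2\leq d\leq q$. Take a sequence of independent standard Gaussian vectors in $\RR^q$, and rescale each so that its first $d$ coordinates form a unit vector. Call the rescaled vectors $v_i$, and let $b_i\in\RR^d$ consist of the first $d$ coordinates of $v_i$. Almost surely the following hold.
\begin{itemize}
\item[(G1)] All coordinates of the $v_i$ are nonzero, and any $q$ of the $v_i$ are linearly independent.
\item[(G2)] Every nonzero homogeneous polynomial of degree at most three vanishes at fewer than $q^3$ of the $v_i$.
\item[(G3)] The empirical law of $b_1,\dots,b_N$ converges weakly to that of a uniform unit vector $b\in\RR^d$.
\end{itemize}
For (G2), the homogeneous polynomials of a given degree at most three form a space of dimension at most $q^3$. Vanishing at one more independent point almost surely lowers the dimension of any nonzero subspace, and there are countably many finite sets of indices.

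Fix a sequence with these properties. By (G3) and equicontinuity, $N^{-1}\sum_{i\leq N}f(U,b_i)\to\EE f(U,b)$ uniformly in $U$, whenever $f$ is jointly continuous and $U$ ranges over a compact set.

For $N\geq q^3$ and $t>0$, define $A_i:\RR^d\to\RR\oplus(\RR^q\otimes\RR^d)\oplus(\RR^N\otimes\RR^d)$ by
\begin{align}\label{eq:Ai}
A_iu=\big(\ip{b_i}{u},\ t^2\,v_i\otimes u,\ t^3\,e_i\otimes u\big),\qquad1\leq i\leq N,
\end{align}
where $e_i$ is the $i$-th standard basis vector. Let $\cL_t$ be the family of the ranges of $A_1,\dots,A_N$. We always fix $N$ first and then let $t\to0$.

The three entries of \eqref{eq:Ai} act as a common signal, a structured interference and a private noise. To fit the interference into few dimensions, almost all variables must choose $u$ in one hyperplane. The signal is then weak whenever $b_i$ is nearly normal to that hyperplane, and normalization amplifies the noise.

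A tensor factor removes this difficulty. Viewed as a tensor, $A_i=(b_i,\ t^2v_i\otimes I_d,\ t^3e_i\otimes I_d)$ belongs to the $i$-th member of $\cL_t\otimes\RR^d$ and has norm at least one. Its first two entries depend linearly on $v_i\in\RR^q$, and its third has squared norm $dt^6$. By Lemma \ref{lem:geom},
\begin{align}\label{eq:upper}
\delta_q(\cL_t\otimes\RR^d)\leq dNt^6.
\end{align}

\subsection{Lower Bounds on the Reconstruction Error}
\begin{lemma}\label{lem:limit}
Fix integers $D,n\geq1$ and a number $\beta>0$. Suppose that
\begin{align*}
\sum_{i=1}^N\min\{\beta,\|U_i^Tb_i\|^{-2}\}\geq\Gamma
\end{align*}
for all unit norm matrices $U_i\in\RR^{d\times n}$ with $\dim\spn\{v_i\otimes U_i:i\leq N\}\leq D$. Then
\begin{align*}
\liminf_{t\to0}\ t^{-6}\delta_D(\cL_t\otimes\RR^n)\geq\Gamma-D\beta.
\end{align*}
\end{lemma}
\begin{proof}
We may assume that the lower limit is finite, and work along a sequence $t\to0$ that attains it. Choose an optimal subspace $S$ and optimal unit vectors in the second formula of \eqref{eq:geom}. The vectors have the form
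\begin{align*}
\nu_i^{-1}\big(U_i^Tb_i,\ t^2v_i\otimes U_i,\ t^3e_i\otimes U_i\big),\qquad
\|U_i\|=1,\qquad\nu_i^2=\|U_i^Tb_i\|^2+t^4\|v_i\|^2+t^6.
\end{align*}
The $\nu_i$ are bounded. Pass to a subsequence along which $U_i\to U_i^*$ for each $i$. Let $S_2$ and $S_3$ be the projections of $S$ onto the second and third summands. Both have dimension at most $D$.

Projecting does not increase distances, so $\sum_i\dist(v_i\otimes U_i,S_2)^2=O(t^2)$. Therefore the $(D+1)$-st singular value of the matrix with columns $v_i\otimes U_i$ tends to zero, and the hypothesis applies to the $U_i^*$.

The vectors $x_i=e_i\otimes U_i$ are orthonormal, so $\sum_i\|P_{S_3}x_i\|^2\leq D$. Projecting onto the third summand gives
\begin{align*}
t^{-6}\delta_D(\cL_t\otimes\RR^n)\geq\sum_i\nu_i^{-2}\big(1-\|P_{S_3}x_i\|^2\big)\geq\sum_i\min\{\beta,\nu_i^{-2}\}-D\beta.
\end{align*}
The last sum converges to $\sum_i\min\{\beta,\|(U_i^*)^Tb_i\|^{-2}\}\geq\Gamma$.
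\end{proof}

\begin{lemma}\label{lem:rigid}
Let $(d,D)$ be as in Theorem \ref{thm:tight}, and let $u_1,\dots,u_N\in\RR^d$ be nonzero vectors with $\dim\spn\{v_i\otimes u_i\}\leq D$. Then some unit vector $y$ is orthogonal to all but at most $q^3$ of the $u_i$.
\end{lemma}
\begin{proof}
Consider the space of linear maps $B:\RR^q\to\RR^d$ with $\ip{Bv_i}{u_i}=0$ for all $i$. Its dimension is at least $dq-D$. It thus contains linearly independent maps $B_1,B_2$ if $d=2$, and $B_1,\dots,B_4$ if $d=3$. The determinant of any $d$ of the vectors $B_jx$ is a homogeneous polynomial of degree $d$ in $x$. It vanishes at $v_1,\dots,v_N$, so by (G2) it vanishes identically. We distinguish two cases.

{\it Case 1: the vectors $B_jx$ are pairwise linearly dependent for every $x$.} This always holds when $d=2$. Off the kernel of $B_1$, write $B_2x=c(x)B_1x$. If $B_1x$ and $B_1x'$ are independent, then $c(x)=c(x+x')=c(x')$. If $B_1$ had rank at least two, it would follow that $c$ is constant, and hence that $B_2$ is a multiple of $B_1$. So $B_1$ has rank one, and $B_1x=\ell(x)y$ for a nonzero linear form $\ell$ and a unit vector $y$. Now $u_i\perp y$ whenever $\ell(v_i)\neq0$, and (G2) bounds the number of exceptions.

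{\it Case 2: $d=3$ and, after relabeling, the cross product $G(x)=B_1x\times B_2x$ is not identically zero.} The vector $u_i$ is parallel to $G(v_i)$ whenever $G(v_i)\neq0$. By (G2), it suffices to show that the three quadratic components of $G$ are linearly dependent, for then $\ip{y}{G(x)}\equiv0$ for some unit vector $y$.

Suppose that they are independent. Their span has a basis with distinct leading monomials $m_1,m_2,m_3$ in lexicographic order. Each set $\{x_1m_k,\dots,x_qm_k\}$ has $q$ elements. Two of these sets share at most one element, because $x_lm_k=x_{l'}m_{k'}$ determines $l$ and $l'$ when $k\neq k'$. Hence the image of the linear map
\begin{align*}
B\longmapsto\ip{Bx}{G(x)},
\end{align*}
from $3\times q$ matrices to cubic polynomials, contains polynomials with at least $3q-3$ distinct leading monomials. Its kernel therefore has dimension at most three. But the vanishing of the determinants says that $B_1,\dots,B_4$ all lie in this kernel, a contradiction.
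\end{proof}

\begin{proposition}\label{prop:gap}
\begin{itemize}
\item[(a)] Let $(d,D)$ be as in Theorem \ref{thm:tight}, and let $C>0$. For all large $N$,
\begin{align*}
\liminf_{t\to0}\ t^{-6}\delta_D(\cL_t)>CN.
\end{align*}
\item[(b)] Let $d=q$. For all large $N$,
\begin{align*}
\liminf_{t\to0}\ t^{-6}\delta_q(\cL_t\otimes\RR^{q-1})>qN.
\end{align*}
\end{itemize}
\end{proposition}
\begin{proof}
For part (a), let $y\in\RR^d$ be a unit vector. If $d=3$, then $\ip{y}{b}$ is uniform on $[-1,1]$. If $d=2$, it is the cosine of a uniform angle. In both cases $\EE[(1-\ip{y}{b}^2)^{-1}]=\infty$. Choose $\beta$ such that
\begin{align*}
\EE\min\{\beta,(1-\ip{y}{b}^2)^{-1}\}\geq C+2.
\end{align*}
The left side does not depend on $y$. For large $N$, the corresponding sum over $b_1,\dots,b_N$ is at least $(C+1)N$ for every $y$. A unit vector $u_i\perp y$ satisfies $\ip{u_i}{b_i}^2\leq1-\ip{y}{b_i}^2$. By Lemma \ref{lem:rigid}, the hypothesis of Lemma \ref{lem:limit} thus holds with $n=1$ and $\Gamma=(C+1)N-q^3\beta$. It remains to take $N>(q^3+D)\beta$.

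For part (b), let $U\in\RR^{q\times(q-1)}$ have unit norm. The function $\|U^Tb\|^2$ has mean $1/q$. It is continuous and vanishes somewhere on the sphere, so it is not almost surely constant. Jensen's inequality gives $\EE\|U^Tb\|^{-2}>q$. By monotone convergence, the sets
\begin{align*}
\big\{U:\ \EE\min\{\beta,\|U^Tb\|^{-2}\}>q\big\},\qquad\beta>0,
\end{align*}
cover the compact set of unit norm matrices. They are open and increase with $\beta$. Hence there are $\beta$ and $\eta>0$ for which this expectation is at least $q+2\eta$ for every $U$. For large $N$, the corresponding sum is at least $(q+\eta)N$ for every $U$.

Now suppose that unit norm matrices $U_i$ satisfy $\dim\spn\{v_i\otimes U_i\}\leq q$. By (G1), the tensors with $i\leq q$ form a basis of this span. Also by (G1), each $v_j$ with $j>q$ equals $\sum_{i\leq q}\alpha_iv_i$ with all $\alpha_i\neq0$. Writing $v_j\otimes U_j=\sum_{i\leq q}c_i\,v_i\otimes U_i$ and comparing coefficients gives $\alpha_iU_j=c_iU_i$. So all the $U_i$ agree up to sign. Lemma \ref{lem:limit} applies with $\Gamma=(q+\eta)N$, and we take $N>q\beta/\eta$.
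\end{proof}

\subsection{Jointly Gaussian Examples}
\begin{proof}[Proof of Theorem \ref{thm:tight}(i)]
Let $z\in\RR$, $w_1,\dots,w_d\in\RR^q$ and $\xi_{i,k}\in\RR$ be independent and standard Gaussian. For $i\leq N$, let $X_i\in\RR^d$ have coordinates
\begin{align}\label{eq:example}
X_{i,k}=b_{i,k}\,z+t^2\ip{v_i}{w_k}+t^3\xi_{i,k},\qquad1\leq k\leq d.
\end{align}
The last term makes the joint covariance nonsingular. The coefficient vector of $\ip{u}{X_i}$ is $A_iu$, so $\delta_D^{\lin}(X)=\delta_D(\cL_t)$.

Let $h_k$ be the orthonormal Hermite polynomials, which satisfy $\EE[h_k'(z)^2]=k$. Using (G1), define
\begin{align*}
\phi_i(X_i)=\sum_{k=1}^db_{i,k}\,h_k(X_{i,k}/b_{i,k}).
\end{align*}
Expanding these polynomials around $z$ gives
\begin{align*}
\phi_i(X_i)=\sum_{k=1}^d\Big(b_{i,k}h_k(z)+t^2\ip{v_i}{w_k}h_k'(z)\Big)+t^3\sum_{k=1}^d\xi_{i,k}h_k'(z)+O(t^4),
\end{align*}
with the error measured in $L^2$ and $N$ fixed. The first sum is a linear function of $v_i$, so it lies in a subspace of dimension at most $q$ that does not depend on $i$. The second term has squared norm $t^6d(d+1)/2\leq6t^6$. Both have mean zero. Thus $\phi_i(X_i)$ has mean $O(t^4)$, and its variance tends to $\|b_i\|^2=1$. After centering and normalizing, Lemma \ref{lem:geom} yields
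\begin{align*}
\limsup_{t\to0}\ t^{-6}\delta_q(X)\leq6N.
\end{align*}
Choose $N$ by Proposition \ref{prop:gap}(a), with $6C$ in place of $C$, and then take $t$ small.
\end{proof}

\subsection{Finite Discrete Examples}
The next lemma transfers strict inequalities from subspaces to categorical variables.

\begin{lemma}\label{lem:realize}
Let $\cL=(L_1,\dots,L_N)$ be subspaces of $\RR^s$ of dimension $d$, let $D_0\geq1$, and let $\epsilon>0$. There are a number $c>0$ and a random vector $X$, with entries uniform on $d+1$ letters, such that for all $n\geq1$ and $D\leq D_0$,
\begin{align*}
0\leq c\,\rho_D(X^n)-\rho_D(\cL\otimes\RR^n)\leq\epsilon.
\end{align*}
\end{lemma}
\begin{proof}
Choose $\omega:\{0,\dots,d\}\to\RR^d$ whose coordinates, together with the constant function, are an orthonormal basis for the uniform law. Then $\|\omega(x)\|^2=d$ for every $x$. Let $V_i:\RR^d\to L_i$ be an isometry, let $Y$ be uniform on $\{-1,1\}^s$, and let $0<\theta\leq(ds)^{-1/2}$. Given $Y$, draw independent variables $X_{i,a}$, for $i\leq N$ and $a\leq M$, with
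\begin{align*}
\Pr(X_{i,a}=x\mid Y)=\frac{1+\theta\ip{V_i\,\omega(x)}{Y}}{d+1}.
\end{align*}
Each $X_{i,a}$ is uniform, and $\EE[\omega_j(X_{i,a})\mid Y]=\theta\ip{V_ie_j}{Y}$.

Take $n$ independent copies of $(X,Y)$. The products $\prod_{k\in I}\omega_{j_k}(X_{i,a}^{(k)})$, over nonempty $I\subseteq\{1,\dots,n\}$ and indices $j_k\leq d$, form an orthonormal basis of $L^2_0(X_{i,a}^n)$. Their conditional expectations given $Y^n$ are
\begin{align*}
\theta^{|I|}\prod_{k\in I}\ip{V_ie_{j_k}}{Y^{(k)}}.
\end{align*}
Without the factors $\theta^{|I|}$, these are orthonormal multilinear polynomials in $Y^n$, homogeneous of degree $|I|$. Hence feasible transformations satisfy
\begin{align*}
\EE[\phi_{i,a}\mid Y^n]=\theta T_{i,a}+R_{i,a},\qquad\|T_{i,a}\|\leq1,\qquad\|R_{i,a}\|\leq\theta^2.
\end{align*}
Here $T_{i,a}$ is a linear function of $Y^n$, identified with an element of $L_i\otimes\RR^n$, and $R_{i,a}$ is orthogonal to all linear functions of $Y^n$.

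Conditional independence gives $\bK_\phi=\theta^2\bK_T+\bK_R+\Delta$, where $\Delta$ is diagonal with entries in $[0,1]$. Lemma \ref{lem:geom} gives $\|\bK_T\|_{(D)}\leq M\rho_D(\cL\otimes\RR^n)$. Equality holds for additive transformations that repeat an optimal solution for $\cL\otimes\RR^n$ for every $a$. Since $\Tr(\bK_R)\leq\theta^4MN$, we obtain
\begin{align*}
0\leq\frac{\rho_D(X^n)}{\theta^2M}-\rho_D(\cL\otimes\RR^n)\leq\theta^2N+\frac{D}{\theta^2M}.
\end{align*}
Choose $\theta$ small and then $M$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}(ii) and (iii)]
By \eqref{eq:upper} and Proposition \ref{prop:gap}(a) with $C=d$, suitable $N$ and $t$ give $\rho_q(\cL_t\otimes\RR^d)>\rho_D(\cL_t)$. By \eqref{eq:upper} and Proposition \ref{prop:gap}(b), the construction with $d=q$ gives $\rho_q(\cL_t\otimes\RR^q)>\rho_q(\cL_t\otimes\RR^{q-1})$. In each case, apply Lemma \ref{lem:realize} with $D_0=3q$ and with $\epsilon$ smaller than the gap.
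\end{proof}

\section{Discussion}
Once MCPCA uses two or more components, it behaves differently from maximal correlation. Independent copies can help, and nonlinear features can be far better than linear ones even for exactly Gaussian data. For grouped features, an improvement of nonlinear over linear MCPCA at equal rank is therefore not evidence against Gaussianity. At the population level, an improvement over linear MCPCA at three times the rank does rule out Gaussianity.

The upper and lower bounds meet at three for related reasons. A size biased Gaussian coordinate is, up to sign, the length of a three dimensional Gaussian vector, which makes the rounding lossless. The inverse squared length of a Gaussian vector is not integrable in fewer than three dimensions, which drives the examples.

Some finer questions remain. We have not decided which of the values $3q-3,\dots,3q$ is the exact threshold. We do not claim that the constant $\pi/2$ or the degree $q(q+1)/2$ is optimal. Our examples also use many variables, and we have not tried to minimize their number.

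\end{document}
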